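# The degree sequence determines the minimax rate of variance estimation in graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which features of a graph govern how well a constant noise variance can be estimated when the unknown mean has bounded total variation. The answer is that only the degrees matter. For Gaussian errors we give the minimax rate on every weighted graph, up to absolute constants, as an explicit function of the sorted degrees. On the grid of dimension $d\ge3$ with canonical scaling, the rate is $n^{-1/d}(\log n)^{-1/2}$. The result also covers piecewise constant means and means with a small Laplacian quadratic form. A tuning-free estimator, computable in nearly linear time, attains the rate on nearly regular graphs and loses at most a factor $(\log\log n)^{1/2}$ in general. On some graphs this loss is unavoidable. Finally, we find the minimax rate on every graph when the errors are only known to have bounded fourth moments. It too depends only on the degrees.

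## 1 Introduction

Suppose that each node $i=1,\ldots,n$ of a known graph $G$ carries an observation
$$
y_i=\theta_i+v^{1/2}\epsilon_i, \tag{1}
$$
where the $\epsilon_i$ are independent with mean zero and variance one. The target is $v>0$. The mean $\theta$ is a nuisance parameter whose total variation $\|\nabla_G\theta\|_1$, the sum of $|\theta_i-\theta_j|$ over the edges, is assumed to be small.

Madrid Padilla (2022) introduced this problem for general connected graphs. He paired consecutive nodes in a depth-first search (DFS) order and averaged the squared differences, as in Rice (1984). If the fourth moments are bounded and $\|\epsilon\|_\infty=O_{\rm pr}(U_n)$, his estimator satisfies
$$
|\hat v_{\rm DFS}-v|=O_{\rm pr}\left\{\frac{v}{n^{1/2}}+\frac{(U_nv^{1/2}+\|\theta\|_\infty)\,\|\nabla_G\theta\|_1}{n}\right\}. \tag{2}
$$
For bounded means with the canonical scaling $\|\nabla_G\theta\|_1\asymp n^{1-1/d}$, this gives the parametric rate on grids of dimension $d\le2$, up to the factor $U_n$. Optimality on other graphs was not addressed.

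The bound (2) has the same form on every graph, and the estimator uses only a spanning tree. For estimating $\theta$, much more of the graph matters. With $\|\nabla_G\theta\|_1\le R$, the mean squared error is of order $(R/n)^{2/3}$ on the chain but $R/n$, up to logarithms, on higher-dimensional grids (Hütter and Rigollet, 2016; Sadhanala et al., 2016). This suggests our question: *which properties of $G$ determine how well $v$ can be estimated?*

### 1.1 Summary of results

Let $d_1\ge\cdots\ge d_n$ be the degrees, and suppose that $\|\nabla_G\theta\|_1\le Rv^{1/2}$.

1. For Gaussian errors, the minimax relative error is, up to absolute constants,
$$
\sup\Big\{\delta\in(0,1]:\ \sum_{i>\delta^{-2}}d_i\min\big\{\delta\sqrt{\log(ei\delta^2)},\ \sqrt\delta\big\}\le R\Big\}.
$$
This holds for every graph and every $R$. Once the degrees are given, dimension, diameter and expansion play no role. Theorem 2 also treats the constraints $\sum|\theta_i-\theta_j|^q\le Rv^{q/2}$ for all $0\le q\le2$.

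2. Let $\kappa$ be the ratio of the largest degree to the average degree. One estimator, which uses neither $R$ nor $q$, attains these rates within a factor of order $\{\log\log(16\kappa)\}^{1/2}$. There are graphs on which no estimator improves this factor (Theorem 4).

3. When only a fourth moment bound is known, the minimax rate is another explicit function of the degrees (Theorem 5). For bounded means, it shows that (2) is sharp, apart from $U_n$, on all connected graphs of bounded degree. With unbounded degrees, DFS can be inconsistent even when the parametric rate is attainable (Example 1).

### 1.2 Other related work

For smooth regression functions, minimax variance estimation was studied by Wang et al. (2008) and Cai et al. (2009) under fixed designs. Random designs were treated by Shen et al. (2020), Aronow and Lopatto (2026) and Dobriban et al. (2026). Spectral noise level estimators for graph signals appear in de Loynes et al. (2019).

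The closest results outside graphs concern the normal means model. If at most $k\le cn$ means are nonzero, Comminges et al. (2021) obtained the rate $n^{-1/2}+k/\{n\log(e+k^2/n)\}$ for Gaussian errors, and slower rates for unknown error laws. Kotekal and Gao (2024) allowed an unknown common location and all $k<n/2$. Kotekal (2024) treated bounded means.

We borrow several tools. Cai and Jin (2010), Comminges et al. (2021) and Kotekal and Gao (2024) estimate the variance from the empirical characteristic function, and the last paper minimizes over frequencies. Their lower bounds match characteristic functions near zero. Jacod and Reiss (2014) trade a Gaussian component against small jumps in volatility estimation, where our logarithmic exponent $1-q/2$ also appears. Our adaptation lower bound averages over scales, as in Spokoiny (1996). The new ingredients are a pairing that reduces any graph to its degrees, and matching bounds in which the frequency varies with a node's rank in the degree order.

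### 1.3 Notation

The graph has symmetric weights $w_{ij}\ge0$ with $w_{ii}=0$, and edge set $E=\{\{i,j\}:w_{ij}>0\}$. Unweighted graphs have $w_{ij}\in\{0,1\}$. The degrees $d_i=\sum_jw_{ij}$ are assumed positive and are labelled in nonincreasing order. Connectedness is not needed. Put
$$
\bar d=\frac1n\sum_id_i,\qquad \kappa=\frac{d_1}{\bar d}\le n,\qquad S(k)=\sum_{i>k}d_i .
$$
For $q\in[0,2]$, with $|x|^0=1\{x\ne0\}$, let
$$
V_q(\theta)=\sum_{i<j}w_{ij}|\theta_i-\theta_j|^q,\qquad \Theta_q(R)=\{(\theta,v):v>0,\ V_q(\theta/v^{1/2})\le R\}.
$$
Thus $V_0$ counts jumps, $V_1$ is the total variation, and $V_2$ is the Laplacian quadratic form.

The loss is $\ell(\hat v,v)=\min\{|\hat v/v-1|,1\}$. The letters $c,C$ denote positive absolute constants, which may change between lines. The squared Hellinger distance is $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. It is subadditive over products, and $H$ bounds the total variation distance.

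### 1.4 Outline

Section 2 constructs the pairing. Section 3 treats Gaussian errors and Section 4 treats unknown error laws. The proofs are in the appendices.

## 2 Pairing the nodes

A difference-based estimator needs many pairs with similar means, and no node should appear too often. The edges of $G$ need not qualify: in a star, they all contain the center. The DFS order avoids this problem (Madrid Padilla et al., 2018), but it does not exploit high degrees. We pair nodes through common neighbors, separately for each dyadic block of the degree order.

Let $\mathcal M$ be the set of $m\in\{1,2,4,\ldots\}$ with $2m-1\le n$, and write $D_m=d_{2m-1}$.

*Procedure Pair*$(G,m)$:

**Step 1.** Each node $i\in\{m,\ldots,2m-1\}$ deposits the mass $D_mw_{ij}/d_i$ at each neighbor $j$.

**Step 2.** At each node $j$, while two distinct nodes $a,b$ have positive deposits, subtract the smaller deposit from both and add that amount to the weight of $\{a,b\}$.

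**Step 3.** If a deposit of some node $a$ remains at $j$, add it to the weight of $\{a,j\}$.

**Step 4.** Normalize the weights to a probability distribution $p_m$ on unordered pairs of distinct nodes.

Every operation in Steps 2 and 3 exhausts a deposit. Once the degrees are sorted, all the $p_m$ together therefore take $O(|E|)$ operations. For an even function $f$ and $x\in\mathbb R^n$, write
$$
\langle f(\Delta x)\rangle_m=\sum_{\{a,b\}}p_m(a,b)f(x_a-x_b).
$$

**Lemma 1.**

(a) *For every $m\in\mathcal M$ and every node $a$, we have $\sum_bp_m(a,b)\le4/m$.*

(b) *Let $q\in[0,2]$, and let $g:[1,\infty)\to[0,\infty)$ be nondecreasing with $g(1)=0$. If $\sum_id_ig(i)>16V_q(\theta)$, then some $m\in\mathcal M$ satisfies $\langle|\Delta\theta|^q\rangle_m<g(4m)$.*

Part (a) makes block $m$ behave like a sample of size of order $m$. Part (b) finds a block with small bias, and the graph enters its hypothesis only through the degrees and $V_q(\theta)$.

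## 3 Gaussian case

**Assumption 1.** The errors in (1) are independent $N(0,1)$ variables.

Define the worst-case error of an estimator, and the minimax error, by
$$
\operatorname{err}_q(\hat v,R)=\inf\Big\{r:\sup_{\Theta_q(R)}\operatorname{pr}\{\ell(\hat v,v)>r\}\le0.1\Big\},\qquad \mathcal E_q(R)=\inf_{\hat v}\operatorname{err}_q(\hat v,R).
$$

Our estimator uses $\hat\varphi_m(t)=\langle\cos(t\Delta y)\rangle_m$. For every $\theta$,
$$
\mathbb E\hat\varphi_m(t)=e^{-vt^2}\langle\cos(t\Delta\theta)\rangle_m\le e^{-vt^2}. \tag{3}
$$
Each block and each frequency thus gives an upper confidence bound for $v$. We take the smallest of these bounds.

Fix penalties $\lambda_m\in[0,\infty]$ with $\sum_{m\in\mathcal M}e^{-\lambda_m}\le1$, and let
$$
x_{m,j}=4\{(\lambda_m+j+5)/m\}^{1/2},\qquad j=1,2,\ldots.
$$
Call $m$ *active* if $x_{m,1}<1/4$. Let $\mathrm{med}_m$ be the smallest median of $|y_a-y_b|$ under $p_m$. Let $\tilde v$ be the smallest element of $2^{\mathbb Z}$ that is at least $16\min_{m\text{ active}}\mathrm{med}_m^2$. With $t_j=(j/\tilde v)^{1/2}$, set
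$$
\hat v=\min_{m,j}\ \frac{-\log\{\hat\varphi_m(t_j)-x_{m,j}\}}{t_j^2}. \tag{4}
$$
The minimum runs over active $m$ and integers $1\le j\le\log(4em)$ with $\hat\varphi_m(t_j)>x_{m,j}$. If any step is undefined, put $\hat v=0$. The total cost is $O(|E|\log n)$ operations.

### 3.1 The minimax rate

For $0<\delta\le1$ and $x>\delta^{-2}$, let $L(x,\delta)=\min\{\log(ex\delta^2),1/\delta\}$, which is at least one. Define
$$
\Psi_q(\delta)=\delta\sum_{i>\delta^{-2}}d_i\,L(i,\delta)^{1-q/2},\qquad \rho_q(R)=\sup\{\delta\in(0,1]:\Psi_q(\delta)\le R\}.
$$
The sum is empty for $\delta\le n^{-1/2}$, so $\rho_q(R)\ge n^{-1/2}$. The function $\delta^{-q/2}\Psi_q(\delta)$ is nondecreasing, and hence
$$
\rho_q(aR)\le a^{2/q}\rho_q(R)\qquad(a\ge1,\ q>0). \tag{5}
$$

**Theorem 2.** *Under Assumption 1, for every graph, every $q\in[0,2]$ and every $R\ge0$,*
$$
c\,\rho_q(cR)\le\mathcal E_q(R)\le C\rho_q(CR).
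$$
*The estimator (4), with suitable penalties, attains the upper bound. By (5), $\mathcal E_1(R)\asymp\rho_1(R)$ with absolute constants.*

**Remark 1.** The quantity $\Psi_q(\delta)$ is the variation needed to disguise a relative change $\delta$ in the variance. The $\delta^{-2}$ nodes of highest degree can be left alone, since so few observations cannot reveal the change. At each remaining node, the mean imitates extra noise at a cost proportional to the degree. The imitation is made more accurate as the nodes become cheaper, which produces the factor $\log(ei\delta^2)$.

**Corollary 3.** *Suppose that $\kappa\le\kappa_0$ and $s=R/(n\bar d)\le1$. For $q\in(0,2]$, with constants depending only on $q$ and $\kappa_0$,*
$$
\mathcal E_q(R)\asymp\frac1{n^{1/2}}+\frac{s}{\{\log(e+ns^2)\}^{1-q/2}}+s^{2/q}.
$$
*For $q=0$ the same holds without the last term, provided that $s$ is below a constant depending on $\kappa_0$.*

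**Remark 2.** A $d$-dimensional grid has $\kappa\le2$. For $q=1$ and $R\asymp n^{1-1/d}$, the rate is $n^{-1/2}$ when $d\le2$ and $n^{-1/d}(\log n)^{-1/2}$ when $d\ge3$. Thus (2) is not the optimal Gaussian rate for $d\ge3$, even with $U_n$ removed. For $q=0$, Corollary 3 reproduces the rate of Comminges et al. (2021), with the fraction of cut edges in place of the fraction of nonzero means.

**Example 1.** Attach a path of $n/2$ nodes to a clique of $n/2$ nodes. Let $v=1$, and let $\theta$ vanish on the clique and alternate between $0$ and $1$ on the path. Every DFS order visits the path in at most two runs, so $\hat v_{\rm DFS}\to5/4$ in probability. However, $\kappa$ is bounded, and $R=n$ gives $s=O(1/n)$. The minimax rate is therefore $n^{-1/2}$.

### 3.2 Estimation without tuning parameters

The DFS estimator needs no knowledge of $R$. The next theorem gives the cost of keeping this property.

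**Theorem 4.** *Suppose that Assumption 1 holds.*

(a) *Let $\hat v$ be (4) with $\lambda_m=1+2\log\log_2(2n/m)$. For every graph, every $q\in[0,2]$ and every $R\ge0$,*
$$
\operatorname{err}_q(\hat v,R)\le C\{\log\log(16\kappa)\}^{1/2}\rho_q(CR).
$$

(b) *There are connected unweighted graphs, with $n\to\infty$ and $\log\log(16\kappa)\asymp\log\log n$, on which every estimator satisfies*
$$
\sup_{R\ge0}\frac{\operatorname{err}_1(\hat v,R)}{\mathcal E_1(R)}\ge c(\log\log n)^{1/2}.
$$

In particular, adaptation to $R$ is free on regular graphs, on unweighted graphs of bounded degree, and in Example 1.

## 4 Unknown error distribution

We now return to the error assumption behind (2).

**Assumption 2.** The errors in (1) are independent, not necessarily identically distributed, with mean zero, variance one and $\mathbb E\epsilon_i^4\le K$. Here $K\ge4$ is a constant.

Let $B\in[1,\infty]$. Define $\mathcal E^\circ(R,B)$ in the same way as $\mathcal E_1(R)$, with the supremum now running over all such error laws and all $(\theta,v)\in\Theta_1(R)$ with $\|\theta\|_\infty\le Bv^{1/2}$. Put
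$$
\Psi^\circ(\delta)=\max\{\delta/B,\ \delta^{3/2}\}\,S(\delta^{-2}),\qquad\rho^\circ=\sup\{\delta\in(0,1]:\Psi^\circ(\delta)\le R\}.
$$
We replace the cosine by a truncated square, in the manner of the scale estimator of Huber (1964):
$$
F(u)=\min_{m\in\mathcal M:\,4m\delta^2>1}\frac12\Big\langle\min\Big\{\frac{(\Delta y)^2}{u},\frac1\delta\Big\}\Big\rangle_m,\qquad\check v=\sup\{u>0:F(u)\ge1\}, \tag{6}
$$
where $\sup\emptyset=0$.

**Theorem 5.** *Under Assumption 2, for every graph, every $R\ge0$ and every $B\in[1,\infty]$,*
$$
\rho^\circ/40\le\mathcal E^\circ(R,B)\le C_K\,\rho^\circ,
$$
*where $C_K$ depends only on $K$. The estimator (6) with $\delta=\min\{32\rho^\circ,1\}$ attains the upper bound.*

**Remark 3.** We have $S(k)\ge n\bar d/2$ for $k\le n/(2\kappa)$. Hence, if $\kappa$ is bounded and $s=R/(n\bar d)\le1$,
$$
\mathcal E^\circ(R,B)\asymp n^{-1/2}+\min\{Bs,\ s^{2/3}\}.
$$
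For unweighted graphs of bounded degree and $B\asymp1$, this is (2) without $U_n$. The bound on $\|\theta\|_\infty$ cannot be dropped. With $B=\infty$, the rate on the two-dimensional grid under canonical scaling is $n^{-1/3}$.

## 5 Conclusion

The minimax rate for a constant variance depends on the graph only through its degrees, both for Gaussian errors and under a fourth moment bound. We have not optimized the constants in (4) or studied its numerical performance.

Two questions remain open. Theorem 2 places no bound on $\|\theta\|_\infty$, and the result of Kotekal (2024) suggests that such a bound changes the logarithmic factor. Also, Theorem 4 gives the worst-case price of adaptation, but not its exact order on each individual graph.

## Appendix A. Proof of Lemma 1

Fix $m$. Each node of the block deposits a total mass $D_m$. A unit of pair weight uses at most two units of deposit, so the total weight $W_m$ before normalization is at least $mD_m/2$.

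A node $a$ receives weight at most $D_m$ through its own deposits. It receives at most $D_m$ more through the single deposit that may remain at $a$ in Step 3. Dividing by $W_m$ proves (a).

For $q\in[0,2]$ we have $|\theta_a-\theta_b|^q\le2|\theta_a-\theta_j|^q+2|\theta_b-\theta_j|^q$. Since $d_i\ge D_m$ in the block, the deposit of $i$ at $j$ is at most $w_{ij}$. Therefore
$$
W_m\langle|\Delta\theta|^q\rangle_m\le2\sum_{i=m}^{2m-1}\sum_jw_{ij}|\theta_i-\theta_j|^q .
$$
The blocks are disjoint, so $\sum_mmD_m\langle|\Delta\theta|^q\rangle_m\le8V_q(\theta)$.

Each $i\in\{2,\ldots,n\}$ lies in $[2m,4m)$ for exactly one $m\in\mathcal M$, and then $d_i\le D_m$. If the conclusion of (b) failed, we would have
$$
\sum_id_ig(i)\le\sum_m2mD_m\,g(4m)\le\sum_m2mD_m\langle|\Delta\theta|^q\rangle_m\le16V_q(\theta),
$$
contrary to the hypothesis. ∎

## Appendix B. Upper bounds

### B.1 A general upper bound

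**Lemma 6.** *Suppose that Assumption 1 holds, and let $\delta\in(0,1]$ and $A\ge1$. Suppose that some $m\in\mathcal M$ satisfies $z:=4m\delta^2>1$, $\lambda_m\le Az^{1/2}$ and*
$$
\beta:=\langle|\Delta\theta/v^{1/2}|^q\rangle_m\le\delta L^{1-q/2}/16,\qquad L=L(4m,\delta).
$$
*Then (4) satisfies $\operatorname{pr}\{\ell(\hat v,v)>CA^{1/2}\delta\}\le0.1$.*

*Proof.* Let $J=\lceil L/8\rceil$. Since $L\ge1$, we have $L/8\le J\le L\le\log(ez)$. In particular, $J\le\log(4em)$ and $J\le2z^{1/2}$. Thus $\lambda_m+J+5\le8Az^{1/2}$. Using $m^{-1/2}=2\delta z^{-1/2}$ and $e^J\le e(ez)^{1/8}$, we obtain
$$
x_{m,J}\,e^J\le70A^{1/2}\delta. \tag{7}
$$
Because $\ell\le1$, we may assume that the right side is at most $1/8$. Then $m$ is active.

**Concentration.** We use the inequality of McDiarmid (1989). If changing the $a$th of several independent variables changes a statistic by at most $c_a$, then the statistic deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/\sum_ac_a^2)$.

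For $k\in\mathcal M$ and an even $f$ with $|f|\le1$, the statistic $\langle f(\Delta y)\rangle_k$ has $c_a=2\sum_bp_k(a,b)$. Lemma 1(a) and $\sum_ac_a=4$ give $\sum_ac_a^2\le32/k$. A deviation larger than $x_{k,j}$ therefore has probability at most $2e^{-\lambda_k-j-5}$.

Let $\Omega$ be the event that, for every active $k$:

- the deviation is at most $x_{k,1}$ for $f(x)=1\{|x|\le v^{1/2}/4\}$ and for $f(x)=1\{|x|>4v^{1/2}\}$;
- the deviation is at most $x_{k,j}$ for $f(x)=\cos\{x(j/u)^{1/2}\}$, for every $j\ge1$ and each of the nine values $u\in2^{\mathbb Z}\cap[v,512v)$.

By the union bound, $\operatorname{pr}(\Omega^c)\le4e^{-6}+18e^{-5}/(e-1)<0.1$. We work on $\Omega$ from now on.

**The pilot estimate.** Each difference $y_a-y_b$ is normal with variance $2v$, so $\operatorname{pr}(|y_a-y_b|\le v^{1/2}/4)<1/4$. Hence $\mathrm{med}_k>v^{1/2}/4$ for every active $k$.

In block $m$ we have $\beta\le\delta L/16\le1/16$, so the pairs with $|\theta_a-\theta_b|>v^{1/2}$ have mass at most $1/16$. Every other pair has $\operatorname{pr}(|y_a-y_b|>4v^{1/2})\le\operatorname{pr}\{|N(0,2)|>3\}<1/16$. Hence $\mathrm{med}_m\le4v^{1/2}$. It follows that $v\le\tilde v<512v$, so $\tilde v$ is one of the nine values above.

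**The final estimate.** By (3), every candidate in (4) is at least $v$.

Consider the candidate $(m,J)$ and put $t=t_J$, so that $J/512\le vt^2\le J$. From $1-\cos x\le2|x|^q$ we get
$$
b:=\langle1-\cos(t\Delta\theta)\rangle_m\le2L^{q/2}\beta\le\delta L/8\le1/8.
$$
Consequently,
$$
\hat\varphi_m(t)-x_{m,J}\ge e^{-vt^2}(1-b-2x_{m,J}e^J),\qquad b+2x_{m,J}e^J\le1/2 .
$$
Since $-\log(1-x)\le2x$ on $[0,1/2]$, (7) gives
$$
0\le\frac{\hat v}{v}-1\le\frac{1024}{J}\Big(\frac{\delta L}{8}+140A^{1/2}\delta\Big)\le CA^{1/2}\delta .\qquad∎
$$

### B.2 Upper bounds in Theorems 2 and 4

We may assume that $\rho_q(512R)<1/2$. Put $\delta=2\rho_q(512R)$, so that $\Psi_q(\delta)>512R$. Define $g(x)=\delta L(x,\delta)^{1-q/2}/16$ for $x>\delta^{-2}$, and $g(x)=0$ otherwise. Then $\sum_id_ig(i)>32R$.

The nodes $i\le n/(2\kappa)$ carry at most half of the total degree. Since $g$ is nondecreasing, they contribute at most half of $\sum_id_ig(i)$. We can therefore apply Lemma 1(b) to $\theta/v^{1/2}$ and the function $g(x)1\{x>n/(2\kappa)\}$. For every $(\theta,v)\in\Theta_q(R)$, this gives a nonrandom $m$ with
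$$
4m\delta^2>1,\qquad 4m>\frac{n}{2\kappa},\qquad\langle|\Delta\theta/v^{1/2}|^q\rangle_m\le\frac{\delta L(4m,\delta)^{1-q/2}}{16}.
$$

For Theorem 2, take $\lambda_k=2(4k\delta^2)^{1/2}$ if $4k\delta^2>1$, and $\lambda_k=\infty$ otherwise. Then $\sum_ke^{-\lambda_k}\le\sum_{r\ge0}\exp(-2\cdot2^{r/2})<1$, and Lemma 6 applies with $A=2$.

For Theorem 4(a), the stated penalties satisfy $\sum_ke^{-\lambda_k}\le e^{-1}\sum_{r\ge1}r^{-2}<1$. Since $2n/m<16\kappa$, Lemma 6 applies with $A=1+2\log\log_2(16\kappa)\le C\log\log(16\kappa)$. ∎

### B.3 Upper bound in Theorem 5

In this proof, constants may depend on $K$. We may assume that $\delta=32\rho^\circ$ is below a small constant, and in particular that $\delta\le1/256$. By scale equivariance, take $v=1$.

Put $M=\min\{B,\delta^{-1/2}\}$, so that $\Psi^\circ(\delta)=\delta S(\delta^{-2})/M$. Since $\Psi^\circ(x)/x$ is nondecreasing, $\Psi^\circ(\delta)\ge16\Psi^\circ(2\rho^\circ)>16R$. Lemma 1(b), with $g(x)=(\delta/M)1\{x>\delta^{-2}\}$, gives a block $m_*$ with $4m_*\delta^2>1$ and $\langle|\Delta\theta|\rangle_{m_*}\le\delta/M$.

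Fix $u\in[1/2,2]$, and put $\tau^2=u/\delta\ge128$ and $f(x)=\min\{x^2,\tau^2\}$. For one pair, write $y_a-y_b=\mu+\xi$, where $\mathbb E\xi=0$, $\mathbb E\xi^2=2$ and $\mathbb E\xi^4\le2K+6$. We claim that
$$
2-C\delta+\frac{f(\mu)}{32}\le\mathbb Ef(\mu+\xi)\le2+f(\mu),\qquad\operatorname{var}f(\mu+\xi)\le C\{1+f(\mu)\}. \tag{8}
$$

The upper bound on the mean follows from $\mathbb Ef(\mu+\xi)\le\min\{\mu^2+2,\tau^2\}$. For the lower bound, suppose first that $|\mu|\le\tau/2$. Then
$$
(\mu+\xi)^2-f(\mu+\xi)\le4\xi^21\{|\xi|>\tau/2\}\le16\xi^4/\tau^2,
$$
so the mean is at least $\mu^2+2-C\delta$. If instead $|\mu|>\tau/2$, the mean is at least
$$
(\tau^2/16)\operatorname{pr}(|\xi|\le\tau/4)\ge\tau^2/16-2\ge2+\tau^2/32.
$$
Finally, $f^{1/2}$ is 1-Lipschitz, so $|f(\mu+\xi)-f(\mu)|\le|\xi|\{2f(\mu)^{1/2}+|\xi|\}$. This gives the variance bound and proves (8).

Let $Z_m=\langle f(\Delta y)\rangle_m$ and $\gamma_m=\langle f(\Delta\theta)\rangle_m$. Disjoint pairs are independent. By Lemma 1(a), the pairs meeting a given pair have mass at most $8/m$. Bounding each covariance by the average of the two variances, we get from (8) that
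$$
2-C_1\delta+\gamma_m/32\le\mathbb EZ_m\le2+\gamma_m,\qquad\operatorname{var}Z_m\le C_1(1+\gamma_m)/m,
$$
where $C_1$ does not depend on $u$.

Set $A=(160C_1)^{1/2}$, and assume that $A\delta\le1/32$. By Chebyshev's inequality,
$$
\sum_{m:\,4m\delta^2>1}\operatorname{pr}\{|Z_m-\mathbb EZ_m|>A\delta(1+\gamma_m)\}\le\sum_{m:\,4m\delta^2>1}\frac{C_1}{A^2m\delta^2}\le\frac{8C_1}{A^2}=0.05.
$$
Outside these events, every $Z_m$ with $4m\delta^2>1$ is at least $2-(C_1+A)\delta$. Also $\gamma_{m_*}\le\min\{2B,\tau\}\delta/M\le2\delta$, so $Z_{m_*}\le2+(A+4)\delta$.

With $C_2=C_1+A+4$, we conclude that $|uF(u)-1|\le C_2\delta/2$ with probability at least $0.95$. Apply this at $u_\pm=1\pm C_2\delta$. With probability at least $0.9$, we have $F(u_-)>1>F(u_+)$. Since $F$ is nonincreasing, $u_-\le\check v\le u_+$. ∎

## Appendix C. Auxiliary lemmas for the lower bounds

For a finite measure $\mu$, let $\mathrm{CP}(\mu)=e^{-\mu(\mathbb R)}\sum_{r\ge0}\mu^{*r}/r!$ be the compound Poisson law. If $\mu$ is symmetric and $X\sim\mathrm{CP}(\mu)$, then
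$$
\mathbb E|X|^q\le\int|x|^q\,d\mu\qquad(0\le q\le2). \tag{9}
$$
For $q>0$, condition on the number and absolute values of the jumps $\xi_j$. Jensen's inequality bounds the conditional moment by $(\sum\xi_j^2)^{q/2}\le\sum|\xi_j|^q$. For $q=0$, note that $X\ne0$ requires a nonzero jump.

Call a signed measure $\nu$ *admissible* if it is symmetric, $\nu(\mathbb R)=0$ and $\int e^{x^2}d|\nu|<\infty$. Write $\nu=\nu_+-\nu_-$ for its Jordan decomposition, and set
$$
I(\nu)=\sum_{k\ge1}\frac1{k!}\Big(\int x^kd\nu-1\{k=2\}\Big)^2 .
$$
Below, $\phi$ is the standard normal density. The Hermite polynomials $\mathrm{He}_k$ are orthogonal in $L^2(\phi)$, with squared norms $k!$.

**Lemma 7.** *For every admissible $\nu$ and every $\eta>0$,*
$$
H^2\{\mathrm{CP}(\eta\nu_+)*N(0,1),\ \mathrm{CP}(\eta\nu_-)*N(0,1+\eta)\}\le\eta^2I(\nu)/4.
$$
*In particular, $\nu=0$ gives $H^2\{N(0,1),N(0,1+\eta)\}\le\eta^2/8$.*

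*Proof.* For $0\le u\le\eta$, let
$$
M_u=\mathrm{CP}\{u\nu_++(\eta-u)\nu_-\}*N(0,\eta-u),\qquad f_u=\phi*M_u.
$$
The two laws in the statement have densities $f_\eta$ and $f_0$. The Fourier transforms satisfy $\hat f_u(\omega)=\hat f_0(\omega)\exp[u\{\hat\nu(\omega)+\omega^2/2\}]$ and $|\hat f_u(\omega)|\le e^{-\omega^2/2}$. Differentiating the inversion formula gives $\partial_uf_u=h*M_u$, where $h=\phi*\nu-\phi''/2$.

By Cauchy–Schwarz, $(h*M_u)^2\le f_u\cdot\{(h^2/\phi)*M_u\}$. Hence $\int(\partial_uf_u)^2/f_u\le\int h^2/\phi$.

The expansion $\phi(y-x)/\phi(y)=\sum_kx^k\mathrm{He}_k(y)/k!$ holds in $L^2(\phi)$ with norm $e^{x^2/2}$, so it can be integrated against $\nu$. Together with $\phi''=\mathrm{He}_2\phi$, this gives $\int h^2/\phi=I(\nu)$. Thus $\|\partial_uf_u^{1/2}\|_2\le I(\nu)^{1/2}/2$. Integrating over $u$ proves the claim. ∎

**Lemma 8.** *For every $L\ge1$ there is an admissible $\nu$ with $I(\nu)\le3e^{-2L}$ and $\int|x|^qd|\nu|\le CL^{1-q/2}$ for all $q\in[0,2]$.*

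*Proof.* Fix an even, smooth, compactly supported function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$. Let $\psi_0(x)=(2\pi)^{-1}\int\chi(\omega)e^{-\mathrm i\omega x}d\omega$, which is a real even Schwartz function. Put
$$
T=4L^{1/2},\qquad\psi(x)=T\psi_0(Tx)e^{-2x^2},\qquad\nu(dx)=\tfrac12\psi''(x)\,dx.
$$
This measure is admissible. Write $\psi(x)=T\psi_1(Tx)$, where $\psi_1(z)=\psi_0(z)e^{-2z^2/T^2}$. The integral $\int(1+z^2)|\psi_1''(z)|\,dz$ is bounded uniformly in $T\ge1$. Hence $\int|x|^qd|\nu|\le CT^{2-q}$.

Let $\gamma$ be the $N(0,4)$ density, whose characteristic function is $e^{-2x^2}$. By Fubini's theorem,
$$
\int x^r\psi(x)\,dx=\mathrm i^r\int\chi(\omega/T)\gamma^{(r)}(\omega)\,d\omega .
$$
Since $\int\gamma^{(r)}=1\{r=0\}$, it follows that, for $Z\sim N(0,1)$,
$$
\Big|\int x^r\psi-1\{r=0\}\Big|\le\int_{|\omega|>T}|\gamma^{(r)}|=2^{-r}\,\mathbb E\big[|\mathrm{He}_r(Z)|1\{|Z|>T/2\}\big]\le2^{-r}(2\,r!\,e^{-2L})^{1/2}.
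$$
The last step uses Cauchy–Schwarz and $\operatorname{pr}(|Z|>T/2)\le2e^{-T^2/8}$.

Integration by parts gives $\int x^{r+2}d\nu=\frac12(r+2)(r+1)\int x^r\psi$, and $\int x\,d\nu=0$ by symmetry. Therefore
$$
I(\nu)\le\tfrac12e^{-2L}\sum_{r\ge0}(r+2)(r+1)4^{-r}\le3e^{-2L}.\qquad∎
$$

## Appendix D. Lower bounds

### D.1 Lower bound in Theorem 2

Fix $\delta\in(0,1]$ with $\Psi_q(\delta)\le c_0R$, where $c_0$ is chosen below. We compare $v=1$ with $v=1+\delta$. Under each hypothesis the coordinates of $\theta$ are drawn independently, as follows. Write $H_i$ for the Hellinger distance between the two resulting laws of $y_i$.

- If $i\le\delta^{-2}$, set $\theta_i=0$ under both hypotheses. Then $H_i^2\le\delta^2/8$.
- If $i>\delta^{-2}$ and $\log(ei\delta^2)\le1/\delta$, take $\nu$ from Lemma 8 with $L=\log(ei\delta^2)$. Draw $\theta_i$ from $\mathrm{CP}(\delta\nu_+)$ when $v=1$, and from $\mathrm{CP}(\delta\nu_-)$ when $v=1+\delta$. By Lemma 7, $H_i^2\le\frac34\delta^2e^{-2L}\le(\delta^2/8)(i\delta^2)^{-2}$.
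- For all other $i$, draw $\theta_i$ from $N(0,\delta)$ when $v=1$, and set $\theta_i=0$ when $v=1+\delta$. Then $H_i=0$.

Summing over the nodes,
$$
\sum_iH_i^2\le\frac{\delta^2}8\int_0^\infty\min\{1,(x\delta^2)^{-2}\}\,dx=\frac14 .
$$
The two laws of $y$ are therefore within total variation distance $1/2$.

For $i>\delta^{-2}$, both priors satisfy $\mathbb E|\theta_i|^q\le C\delta L(i,\delta)^{1-q/2}$. In the second case this follows from (9) and Lemma 8. In the third case it follows from $\mathbb E|\theta_i|^q\le\delta^{q/2}$. Hence
$$
\mathbb EV_q(\theta)\le2\sum_id_i\,\mathbb E|\theta_i|^q\le C\Psi_q(\delta)\le R/10
$$
for a small absolute constant $c_0$. Since $v\ge1$, Markov's inequality shows that each prior gives $\Theta_q(R)$ probability at least $0.9$.

Suppose that $\operatorname{err}_q(\hat v,R)<\delta/4$. Since $(1+\delta)(1-\delta/4)>1+\delta/4$, the test $1\{\hat v>1+\delta/4\}$ has both error probabilities at most $0.2$. But the distance bound forces their sum to be at least $1/2$. Thus $\mathcal E_q(R)\ge\delta/4$, and taking the supremum over $\delta$ gives $\mathcal E_q(R)\ge\rho_q(c_0R)/4$. ∎

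### D.2 Proof of Theorem 4(b)

**The graph.** For a large integer $N$, let $\Gamma=4^N$, let $k_j=4^j\Gamma^N$ for $0\le j\le N+1$, and let $n=k_{N+1}$. The first group of nodes is $\{1,\ldots,k_1\}$. For $2\le j\le N+1$, group $j$ is $\{k_{j-1}+1,\ldots,k_j\}$. Arrange group $j$ on a cycle and join nodes at cyclic distance at most $\Gamma^{N+1-j}$. Add one edge between each two consecutive groups.

The graph is connected, and the degrees in group $j$ lie in $[2\Gamma^{N+1-j},4\Gamma^{N+1-j}]$. Sorting by degree therefore only relabels nodes within groups. Summing geometric series gives $n\bar d\le8\Gamma^Nk_1$, so $4^{N-1}\le\kappa\le n$. Hence $\log\log(16\kappa)\asymp\log\log n\asymp\log N$. In the same way, for $1\le j\le N$,
$$
S(k_j)\le32\Gamma^{N-j}k_j,\qquad S(k_{j-1})\ge\tfrac32\Gamma^{N+1-j}k_j\ge\Gamma S(k_j)/22 .
$$

**The radii.** Put
$$
a=\tfrac12\log N,\qquad h=2^{-N},\qquad\eta_j=(a/k_j)^{1/2}\le\tfrac12,\qquad R_j=20\,\eta_jS(k_j)/h .
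$$
For large $N$,
$$
\Psi_1(k_{j-1}^{-1/2})\ge2k_j^{-1/2}S(k_{j-1})\ge k_j^{-1/2}S(k_j)\,4^N/11>R_j.
$$
Theorem 2 then gives $\mathcal E_1(R_j)\le Ck_{j-1}^{-1/2}\le C\eta_j/a^{1/2}$. It therefore suffices to show that no estimator satisfies $\operatorname{err}_1(\hat v,R_j)<\eta_j/4$ for all $1\le j\le N$.

Suppose that one does, and let $\mathcal A=\{\hat v<1-\eta_N/4\}$. The law $P_0=N(0,I_n)$ corresponds to a point of $\Theta_1(R_N)$, so $P_0(\mathcal A)\le0.1$.

**The alternatives.** Let $\nu$ put mass $1/(2h^2)$ at each of $\pm h$, and mass $-1/h^2$ at zero. Then $I(\nu)\le h^4$, and $\mathrm{CP}(\eta\nu_-)$ is the point mass at zero.

Define $Q_j$ as the law of $y$ when $v=v_j:=1/(1+\eta_j)$ and $\theta=v_j^{1/2}X$. Here $X_i=0$ for $i\le k_j$, and the other $X_i$ are independent with law $\mathrm{CP}(\eta_j\nu_+)$. By (9), $\mathbb EV_1(X)\le\eta_jS(k_j)/h=R_j/20$. Moreover,
$$
v_j(1+\eta_j/4)\le1-\eta_j/2<1-\eta_N/4.
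$$
It follows that $Q_j(\mathcal A)\ge0.85$.

Let $P_j=N(0,v_j)^{\otimes k_j}\otimes N(0,1)^{\otimes(n-k_j)}$. After rescaling, Lemma 7 gives $H^2(Q_j,P_j)\le n\eta_j^2h^4\le a4^{-N}$. For $j\le l$, a Gaussian integral gives
$$
\int\frac{dP_j\,dP_l}{dP_0}=\{1-(1-v_j)(1-v_l)\}^{-k_j/2}\le e^{k_j\eta_j\eta_l}=\exp(a2^{j-l})\le1+2^{j-l}e^a .
$$
Thus $\chi^2(N^{-1}\sum_jP_j,\ P_0)\le3e^a/N=3N^{-1/2}$.

The total variation distance between $N^{-1}\sum_jQ_j$ and $P_0$ therefore tends to zero. But their probabilities of $\mathcal A$ differ by at least $0.75$, a contradiction for large $N$. ∎

### D.3 Lower bound in Theorem 5

We move part of the mean into the errors, a device also used by Comminges et al. (2021). Take $0<\delta<\rho^\circ/10$, so that $\Psi^\circ(\delta)\le R/10$, and put $M=\min\{B,\delta^{-1/2}\}\ge1$.

Let $W_i=0$ for $i\le\delta^{-2}$. For the other nodes, let $W_i$ equal each of $\pm M$ with probability $\delta/(2M^2)$, and zero otherwise. Let $Z_i\sim N(0,1)$, with all variables independent.

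Under the first hypothesis, $v=1$, $\theta=W$ and $\epsilon=Z$. Then $\|\theta\|_\infty\le B$ and $\mathbb EV_1(\theta)\le\delta S(\delta^{-2})/M\le R/10$.

Under the second hypothesis, $v=1+\delta$ and $\theta=0$. The errors are $\epsilon_i=Z_i$ for $i\le\delta^{-2}$, and $\epsilon_i=(Z_i+W_i)/(1+\delta)^{1/2}$ otherwise. The latter have mean zero, variance one, and fourth moment $(3+6\delta+\delta M^2)/(1+\delta)^2\le4$.

The two laws of $y$ are products whose factors agree for $i>\delta^{-2}$. By Lemma 7, their squared Hellinger distance is at most $1/8$. The testing argument of Section D.1 gives $\mathcal E^\circ(R,B)\ge\delta/4$. Letting $\delta\uparrow\rho^\circ/10$ completes the proof. ∎

## Appendix E. Proof of Corollary 3

For $n^{-1/2}\le\delta\le1$, let
$$
h(\delta)=\min\big[\delta\{\log(en\delta^2)\}^{1-q/2},\ \delta^{q/2}\big].
$$
Then $\Psi_q(\delta)\le n\bar d\,h(\delta)$.

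Conversely, suppose that $n\delta^2\ge2\kappa$. The nodes $i>n/(2\kappa)$ satisfy $i>\delta^{-2}$ and $L(i,\delta)\ge L(n,\delta)/\{1+\log(2\kappa)\}$. They carry at least half of the total degree, so
$$
\Psi_q(\delta)\ge\frac{n\bar d\,h(\delta)}{2+2\log(2\kappa)}.
$$

By Theorem 2, $\mathcal E_q(R)$ is thus bounded above and below by constant multiples of $\max[n^{-1/2},\sup\{\delta:h(\delta)\le s'\}]$, where $s'$ is a constant multiple of $s$ in each bound.

For $s'\ge n^{-1/2}$, the first entry of $h$ equals $s'$ at $\delta\asymp s'/\{\log(e+ns'^2)\}^{1-q/2}$. For $q>0$, the second entry equals $s'$ at $\delta=s'^{2/q}$. For $q=0$ the second entry is one, and it plays no role when $s'<1$. If $s'<n^{-1/2}$, the term $n^{-1/2}$ dominates. This gives the stated rates. ∎
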